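\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathbb{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{An elementary proof of the error bound for nonlinear dimension reduction using Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Bigoni, Marzouk, Prieur and Zahm which bounds the error of approximating $u:\R^d\to\R$ by a function of $g:\R^d\to\R^m$ in terms of the misalignment between $\nabla u$ and $\nabla g$. The hypotheses and the constant are unchanged. The established argument determines the tangent spaces of the level sets of $g$ and computes the Riemannian gradient of $u$ on them. We replace this computation by one observation: on a level set, $u$ and $u-a^Tg$ differ by a constant for every $a\in\R^m$. Minimizing over $a$ produces the loss function. Since the argument uses nothing about the shape of the level sets, it also applies to Lipschitz feature maps of variable rank.
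\end{abstract}

\section{Introduction}

An expensive model $u$ with many uncertain inputs $X\in\R^d$ is easier to approximate when it depends mainly on a few features $g(X)\in\R^m$. One then looks for a surrogate $f\circ g$, where the \emph{profile} $f$ has only $m$ arguments. To choose the \emph{feature map} $g$ before fitting $f$, one needs a criterion that involves $g$ alone and controls the error left by the best profile.

For \emph{linear} features, the active subspace method obtains such a criterion by applying a Poincar\'e inequality conditionally on $g(X)$ and averaging \cite{CDW,ZCPM}. For \emph{nonlinear} features, Bigoni, Marzouk, Prieur and Zahm \cite{BMPZ} introduced the loss
\begin{equation}\label{eq:J}
 J(g)=\E\left[\big\|\nabla u(X)-\Pi_{\range(\nabla g(X)^T)}\nabla u(X)\big\|^2\right],
\end{equation}
where $\nabla g(x)\in\R^{m\times d}$ is the Jacobian and $\Pi_V$ is the orthogonal projector onto $V$. Their main result \cite[Proposition 2.9]{BMPZ} bounds the mean squared error of the best profile by $J(g)$ times a conditional Poincar\'e constant. It underlies later work on features built from diffeomorphisms \cite{VPZ} and on quadratic substitutes for $J$ \cite{NP,PN}. Poincar\'e inequalities on level sets were used earlier in molecular dynamics \cite{LL,LZ}, where a projected gradient is written into the hypothesis itself.

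The shortest derivation of the bound that we know is that of Nouy and Pasco \cite[Section 2.1]{NP}, which condenses the proof in \cite{BMPZ}. Both compute the gradient of $u$ on a level set $\calM$ by combining
\begin{equation}\label{eq:old}
\begin{gathered}
 \nabla(u|_\calM)(x)=\Pi_{T_x\calM}\nabla u(x),\qquad
 T_x\calM=\ker\nabla g(x),\\
 \Pi_{\ker\nabla g(x)}=I_d-\Pi_{\range(\nabla g(x)^T)} .
\end{gathered}
\end{equation}
The first two identities are quoted from differential geometry. The second is the substantial one. It asserts that every vector of the kernel is the velocity of a path in $\calM$, and it rests on the implicit function theorem and on the full rank of $\nabla g$.

\subsection{Contribution}

We prove the bound, as stated in \cite{BMPZ}, without any of the identities \eqref{eq:old}. We read the integrand of \eqref{eq:J} as a least-squares residual: it is the smallest value of $\|\nabla(u-a^Tg)(x)\|^2$ over $a\in\R^m$. The chain rule and the Cauchy--Schwarz inequality then give all that is needed. We keep the final averaging over level sets from \cite{CDW,BMPZ}. The earlier proofs are already short, and the gain is that their geometric step disappears, together with the results quoted for it.

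The tools are classical. The function $u-a^Tg$ is the Lagrangian of constrained optimization, and the link between least-squares multipliers and Riemannian gradients is described in \cite[Section 4.9]{EAS}. That a Poincar\'e inequality needs only a bound on rates of change along paths is the idea behind upper gradients \cite{HK}. What we add is their application to this theorem.

Section \ref{sec:bound} contains the statement and its complete proof, followed by a short proof of the exact representation results of \cite{BMPZ}. Section \ref{sec:lip}, which is not needed for the main result, carries the argument over to feature maps for which \eqref{eq:old} is unavailable.

\section{Error bound via Lagrange multipliers}\label{sec:bound}

\subsection{Problem statement}

Let $\calX\subseteq\R^d$ be open, and let $X$ be a random vector in $\calX$ with a density and with full support. Let $u\in C^1(\calX;\R)$ and $g\in C^1(\calX;\R^m)$. We write $\calM_z=g^{-1}(z)$ for the level sets, $\nu$ for the law of $g(X)$, and $\pi_z$ for the conditional law of $X$ given $g(X)=z$. By the definition of a conditional law, $\pi_z$ depends measurably on $z$, is carried by $\calM_z$ for $\nu$-almost every $z$, and satisfies
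\begin{equation}\label{eq:tower}
 \E[\phi(X)]=\int\Big(\int\phi\dd\pi_z\Big)\dd\nu(z)
 \qquad\text{for every Borel function }\phi\ge0 .
\end{equation}

We recall the terms in which the hypothesis is phrased. For a $C^1$ function $h$ on a submanifold $\calM\subseteq\R^d$, the length of the gradient is by definition the norm of the differential:
\begin{equation}\label{eq:grad}
 \|\nabla h(x)\|=\sup\big\{(h\circ\gamma)'(0):\ \gamma\text{ a $C^1$ path in }\calM,\ \gamma(0)=x,\ \|\gamma'(0)\|\le1\big\}.
\end{equation}
The variance of $h$ under a probability measure $\mu$ is denoted by $\Var_\mu(h)$, and is $+\infty$ if $h\notin L^2(\mu)$.

\begin{definition}[Poincar\'e constant]\label{def:P}
For a probability measure $\mu$ on a submanifold $\calM$, let $\CP(\mu)$ be the least $C\in[0,\infty]$ such that
\[
 \Var_\mu(h)\le C\int\|\nabla h\|^2\dd\mu
\]
for every $h\in C^1(\calM;\R)$.\footnote{Testing only integrable $h$, or only bounded $h$, gives the same constant. Indeed, $h_n=n\tanh(h/n)$ is bounded, tends to $h$ and has $\|\nabla h_n\|\le\|\nabla h\|$, and Fatou's lemma applies to $\Var_\mu(h_n)=\frac12\iint(h_n(x)-h_n(y))^2\dd\mu(x)\dd\mu(y)$.}
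\end{definition}

\subsection{Bounding the error}

The following is Proposition 2.9 of \cite{BMPZ}.

\begin{proposition}\label{prop:main}
Let $\calG_m\subseteq C^1(\calX;\R^m)$ consist of maps whose Jacobian has rank $m$ everywhere, and suppose that
\[
 C:=\sup_{g\in\calG_m}\ \sup_{z\in g(\calX)}\CP(\pi_z)<\infty ,
\]
where $\pi_z$ is the conditional law associated with $g$. Then every $g\in\calG_m$ admits a measurable profile $f:\R^m\to\R$ with
\begin{equation}\label{eq:main}
 \E\big[(u(X)-f(g(X)))^2\big]\le C\,J(g).
\end{equation}
\end{proposition}

\begin{proof}
The orthogonal projection of a vector onto a subspace is its nearest point in that subspace. Hence $J(g)=\E[r(X)^2]$, where
\begin{equation}\label{eq:r}
 r(x)=\min_{a\in\R^m}\|\nabla u(x)-\nabla g(x)^Ta\| .
\end{equation}
As an infimum of continuous functions, $r$ is upper semicontinuous and therefore Borel.

Let $h$ be the restriction of $u$ to $\calM_z$, let $x\in\calM_z$, and let $\gamma$ be a path as in \eqref{eq:grad}. For every $a\in\R^m$ the function $a^Tg$ is constant along $\gamma$, so
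\[
 (h\circ\gamma)'(0)=\big((u-a^Tg)\circ\gamma\big)'(0)\le\|\nabla u(x)-\nabla g(x)^Ta\|
\]
by the chain rule and the Cauchy--Schwarz inequality. Taking the supremum over $\gamma$ and the minimum over $a$ gives $\|\nabla h(x)\|\le r(x)$. By Definition \ref{def:P},
\begin{equation}\label{eq:fibre}
 \Var_{\pi_z}(u)\le C\int r^2\dd\pi_z .
\end{equation}

Set $f(z)=\int u\dd\pi_z$ if $u\in L^1(\pi_z)$, and $f(z)=0$ otherwise. This function is measurable, and the left side of \eqref{eq:fibre} equals $\int(u-f\circ g)^2\dd\pi_z$ for $\nu$-almost every $z$. Integrating \eqref{eq:fibre} against $\nu$ and using \eqref{eq:tower} yields \eqref{eq:main}.
\end{proof}

\begin{remark}[Role of the rank condition]
The proof never uses the rank of $\nabla g$. That condition serves only to make the hypothesis meaningful, by ensuring that the level sets are manifolds. The identities \eqref{eq:old} establish the equality $\|\nabla h\|=r$, which is more than the bound requires and which does depend on the rank. For instance, take $g(x)=x_1^3$ and $u(x)=x_1$. Every level set is a hyperplane, but on $\calM_0$ we have $\nabla h=0$ and $r=1$.
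\end{remark}

\subsection{Exact representation}

Two companion results, \cite[Propositions 2.3 and 2.7]{BMPZ}, give $u=f\circ g$ at every point, with connectedness in place of the Poincar\'e inequality. We include them for completeness. Case (i) below is the argument of \cite{BMPZ} written with multipliers. In case (ii) we avoid their proof, by eigenvalue perturbation, that the projector in \eqref{eq:J} is continuous.

\begin{proposition}
Suppose that any two points of a level set of $g$ are joined by a $C^1$ path in that level set. Then $u=f\circ g$ for some $f:\R^m\to\R$ in each of the following cases:
\begin{itemize}
 \item[(i)] $\nabla u(x)\in\range(\nabla g(x)^T)$ for all $x\in\calX$;
 \item[(ii)] $J(g)=0$ and $\rank\nabla g(x)=m$ for all $x\in\calX$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\gamma$ be a $C^1$ path in a level set. Given $t$, choose $a$ with $\nabla u=\nabla g^Ta$ at $\gamma(t)$. Then $(u\circ\gamma)'(t)=a^T(g\circ\gamma)'(t)=0$. Thus $u$ takes a single value $f(z)$ on each nonempty $\calM_z$, and we set $f=0$ outside $g(\calX)$.

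(ii) By the rank condition, $r(x)>0$ exactly when $\nabla g_1(x),\dots,\nabla g_m(x),\nabla u(x)$ are linearly independent. Hence $\{r>0\}$ is open. It has probability zero and $X$ has full support, so it is empty and (i) applies.
\end{proof}

\section{Nonsmooth feature maps}\label{sec:lip}

Manifolds can be removed from the hypothesis as well. For an arbitrary set $\calM\subseteq\R^d$ and a locally Lipschitz function $h:\calM\to\R$, we use the customary metric substitute for \eqref{eq:grad} (see, e.g., \cite{BL}),
\[
 |\nabla_\calM h|(x)=\limsup_{y\to x,\ y\in\calM\setminus\{x\}}\frac{|h(y)-h(x)|}{\|y-x\|},
\]
with value $0$ at isolated points. It is a Borel function, because the supremum of the quotient over $0<\|y-x\|<1/n$ is lower semicontinuous in $x$.

Now let $u$ and $g$ be only locally Lipschitz on $\calX$. By Rademacher's theorem, both are differentiable outside a Borel set $N$ of Lebesgue measure zero. We define $r$ by \eqref{eq:r} outside $N$ and by $0$ on $N$. It is Borel, since the minimum is also an infimum over $a\in\mathbb{Q}^m$, and again $J(g)=\E[r(X)^2]$.

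\begin{proposition}\label{prop:lip}
Let $u$ and $g$ be locally Lipschitz and let $C<\infty$. Suppose that, for $\nu$-almost every $z$,
\begin{equation}\label{eq:metric}
 \Var_{\pi_z}(h)\le C\int|\nabla_{\calM_z}h|^2\dd\pi_z
\end{equation}
for all locally Lipschitz $h:\calM_z\to\R$. Then \eqref{eq:main} holds for some measurable $f$.
\end{proposition}

\begin{proof}
Let $h=u|_{\calM_z}$, $x\in\calM_z\setminus N$ and $a\in\R^m$. As $y\to x$ within $\calM_z$,
\begin{align*}
 h(y)-h(x)&=(u-a^Tg)(y)-(u-a^Tg)(x)\\
 &=\big(\nabla u(x)-\nabla g(x)^Ta\big)^T(y-x)+o(\|y-x\|).
\end{align*}
Choosing the minimizing $a$ gives $|\nabla_{\calM_z}h|(x)\le r(x)$. Since $X$ has a density, \eqref{eq:tower} shows that $\pi_z(N)=0$ for $\nu$-almost every $z$. Hence \eqref{eq:fibre} holds for $\nu$-almost every $z$, and the last paragraph of the proof of Proposition \ref{prop:main} applies unchanged.
\end{proof}

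\begin{example}[ReLU features and the Gaussian distribution]
Let $X\sim\mathcal N(0,I_d)$ and $g_i(x)=\max(w_i^Tx,0)$, with $w_1,\dots,w_m$ orthonormal. This map is not $C^1$, and its Jacobian has rank $m$ only with probability $2^{-m}$. We check that \eqref{eq:metric} holds with $C=1$.

After a rotation, $g_i(x)=\max(x_i,0)$. For $z\in[0,\infty)^m$, define $S_z:\R^d\to\calM_z$ by
\[
 S_z(y)_i=\begin{cases}
 z_i & \text{if } i\le m \text{ and } z_i>0,\\
 -|y_i| & \text{if } i\le m \text{ and } z_i=0,\\
 y_i & \text{if } i>m.
 \end{cases}
\]
The coordinates of $X$ are independent and symmetric, so $\pi_z$ is the law of $S_z(X)$. Let $h$ be locally Lipschitz on $\calM_z$ and put $H=h\circ S_z$. As $S_z$ is $1$-Lipschitz, $H$ is locally Lipschitz and $\|\nabla H(y)\|\le|\nabla_{\calM_z}h|(S_z(y))$ wherever $H$ is differentiable. The Gaussian Poincar\'e inequality \cite[Section 4.1]{BGL} states that $\Var(H(X))\le\E[\|\nabla H(X)\|^2]$ for locally Lipschitz $H$. This gives \eqref{eq:metric}. The best profile therefore has mean squared error at most $J(g)$.
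\end{example}

\section{Conclusion}

The error bound of \cite{BMPZ} follows from the freedom to subtract $a^Tg$ from $u$ on a level set, and the loss $J$ measures what remains of $\nabla u$ after the best such subtraction at each point. No tangent space or Riemannian gradient has to be computed, which is why the argument extends to nonsmooth and rank-deficient features. As in \cite{BMPZ}, finiteness of the conditional Poincar\'e constant is a hypothesis. We have not addressed the problem of verifying it for rich classes of nonlinear feature maps.

\end{document}
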